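\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{define}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{A Short Proof of the Optimal Guarantees for Timely Information Updating Without and With ML Advice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A mobile device that reports to an access point must weigh the age of its last report against the cost of a new one. Hsu and Tseng showed that, when update costs are large and vary adversarially within a factor $R$, the optimal competitive ratio is $e^{1/R}/(e^{1/R}-1)$. They also found the optimal consistency-robustness trade-off under machine learning (ML) advice. We give a simpler proof of both results, with no linear program, rounding, or induction. Let $g(z)$ be the offline optimum when every update costs $z$. The rule of Karlin, Kenyon, and Randall with threshold $z$ has age cost at most $g(z)$ and sends at most $g'(z)$ updates. For an exponentially weighted threshold, its expected cost is therefore bounded by the integral of an exact derivative. Advice and intermittent update opportunities need only small changes to this argument, and one inequality gives both lower bounds. When every slot permits an update, the optimal ratios are attained at all cost values and not only in the limit.
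\end{abstract}

\section{Introduction}\label{section:intro}

Remote monitoring, navigation, and similar services act on status reports from mobile devices, and a report loses value as it gets older. The \emph{age of information} \cite{kaul} measures this loss. A device can keep the age small by reporting often, but each report consumes energy and bandwidth. It must therefore decide, slot by slot, whether an update is worth its cost.

Hsu and Tseng \cite{ht} studied this decision against an adversary who chooses 1) how long the device operates, 2) how fast the information ages, 3) what each update costs within a known range $[C_m,C_M]$, and 4) in which slots an update is possible. Put $R=C_M/C_m$ and
\[
\gamma_\lambda=\frac{e^{\lambda/R}}{e^{\lambda/R}-1},\qquad \lambda\in(0,1].
\]
Their main result is that the optimal competitive ratio is $\gamma_1$ in the limit of large update costs. With untrusted ML advice, the optimal pairs of consistency and robustness are $(\lambda\gamma_\lambda,\gamma_\lambda)$. The fourth uncertainty does not change these limits if age increments and outages are bounded.

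Their proof solves a linear program (LP) online by multiplicative updates, bounds the growth of the variables by induction, and rounds the fractional solution. Advice requires another induction, an exchange argument, and two analytic inequalities from \cite{bms}. Outages require a third induction, and the optimality of the trade-off is shown by solving a dual program.

Our first contribution is a direct proof of the ratio $\gamma_1$ (Theorems~\ref{theorem:ratio} and~\ref{theorem:converse}). We run a threshold rule with threshold $z$ and compare it with the offline optimum $g(z)$ of a problem in which \emph{an update also costs $z$}. Two one-paragraph arguments show that the rule costs at most $g(z)+C_Mg'(z)$. Multiplied by $e^{z/C_M}$, this expression is an exact derivative, and integrating it proves the upper bound. The lower bound follows from a random operation duration under which the timing of the update does not matter.

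Our second contribution is to obtain the remaining guarantees from the same comparison. To use advice, we discount age until the advice has cleared it (Theorems~\ref{theorem:robust}--\ref{theorem:converse-ml}). Outages add a lower-order term to the threshold (Theorem~\ref{theorem:off}).

The algorithm that attains these guarantees is different from the LP algorithms of \cite{ht}, and we make no new claim about those. It uses the same information, and we compare its bounds with theirs after the corresponding theorems. Our proofs rely on no cited result.

\section{Related work}

Work on the age of information is surveyed in \cite{survey}. Adversarial versions of the trade-off between age and update cost appear in \cite{tseng,liu,ht}. These papers relate it to TCP acknowledgment \cite{dgs}, whose randomized competitive ratio is $e/(e-1)$ \cite{kkr,seiden}. The LP algorithm of \cite{ht} descends from the primal-dual algorithm of \cite{bjn}.

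The closest earlier work is by Karlin, Kenyon, and Randall \cite{kkr}. For $R=1$ and no advice, our algorithm is theirs in slotted time. Its exponential density goes back to ski rental \cite{kmmo}. Their analysis ties the runs at all thresholds to one optimal solution through two integral inequalities, and it is still in use \cite[Lemma~20]{basiak}. Charging the rule's extra delay to the acknowledgments of another schedule, as in Lemma~\ref{lemma:main}(a), is also known \cite[Lemma~11]{basiak}; see \cite{hks} for related bounds. For a maximum-delay objective, Lu et al.\ \cite{lu} apply an exponential integrating factor to the algorithm's own waiting cost and then control the jumps of that function. We apply the factor to the offline value $g$, which is continuous. To our knowledge, the comparison with $g(z)$ and $g'(z)$ is new. It lets us treat each threshold separately.

Consistency and robustness come from \cite{lv,psk}. The truncated exponential density was used for ski rental in \cite{psk}, and its optimality there was proved in \cite{bms,wz}. Bamas et al.\ \cite{bms} treated TCP acknowledgment with advice. Our discount plays the role of the smaller dual increments that they give to packets the advice has not yet cleared. Our lower bound applies the standard averaging argument for ski rental to the instance of \cite{ht}.

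Sections~\ref{section:system}--\ref{section:ml} allow an update in every slot. Section~\ref{section:off} removes this assumption.

\section{System overview}\label{section:system}

\subsection{Age of information}

Time is divided into slots $1,\dots,T$. A \emph{schedule} is the set $S\subseteq\{1,\dots,T\}$ of slots in which the device updates. Given an initial age $A(0)=A_0\ge0$ and real increments $\Delta A(t)\ge0$, the age at the end of slot $t$ is
\[
A(t)=\begin{cases}0,& t\in S,\\ A(t-1)+\Delta A(t),& t\notin S.\end{cases}
\]

\subsection{Problem formulation}

An update in slot $t$ costs $C(t)\in[C_m,C_M]$, where $C_m>0$. An instance $\I$ specifies $T$, the initial age, the increments, and the update costs. Let $H(S)=\sum_{t=1}^TA(t)$ be the \emph{age cost} of $S$. The total cost is $J(\I,S)=H(S)+\sum_{t\in S}C(t)$, and $\OPT(\I)$ is its minimum over $S$. Our upper bounds use the update costs only through
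\begin{equation}\label{eq:sandwich}
H(S)+C_m|S|\le J(\I,S)\le H(S)+C_M|S|.
\end{equation}

\subsection{Scheduling algorithm classification}

An \emph{online algorithm} decides in slot $t$ from $C_m$, $C_M$, $A_0$, and the increments up to slot $t$. It sees neither $T$ nor $C(t)$. \emph{ML advice} is a schedule $M$, and an algorithm with advice learns at the start of slot $t$ whether $t\in M$. Algorithms may be randomized. The instance and the advice are fixed before the random choices are made.

\begin{define}
An online algorithm with output $\pi$ is \textbf{$\beta$-competitive} if $\E[J(\I,\pi)]\le\beta\,\OPT(\I)$ for all $\I$. An algorithm with advice is \textbf{$\beta$-robust} if this holds for all $\I$ and $M$. It is \textbf{$\alpha$-consistent} if $\E[J(\I,\pi)]\le\alpha J(\I,M)$ for all $\I$ and $M$.
\end{define}

\section{Parametric formulation for offline scheduling}\label{section:offline}

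\subsection{Interval representation}

Let $a(1)=A_0+\Delta A(1)$ and $a(i)=\Delta A(i)$ for $i\ge2$. For $1\le i\le j\le T$, a schedule \emph{hits} the interval $[i,j]$ if it contains a slot of $[i,j]$, and \emph{misses} it otherwise. The amount $a(i)$ is part of $A(j)$ exactly when $[i,j]$ is missed. Hence
\[
H(S)=\sum_{[i,j]\text{ missed by }S}a(i).
\]
More generally, give each interval a weight $w(i,j)\ge0$ that is known by slot $j$, and let $W(S)$ be the total weight missed by $S$. Without advice we take $w(i,j)=a(i)$, so that $W=H$. Other weights are needed only in the presence of advice.

\subsection{Offline optimum at price $z$}

For $z\ge0$, define
\[
g(z)=\min_S\,\{W(S)+z|S|\},
\]
and let $S_z$ be a minimizer. As a minimum of finitely many nonnegative affine functions, $g$ is nonnegative, continuous, and piecewise linear. The line belonging to $S_z$ touches $g$ from above at $z$. Therefore, except at finitely many breakpoints,
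\begin{equation}\label{eq:slope}
g'(z)=|S_z|.
\end{equation}

\section{Online scheduling algorithm design without ML}\label{section:online}

\subsection{Threshold algorithm}

Suppose that the last update before slot $t$ was in slot $r$, with $r=0$ if there was none. For $r<s\le t$, put
\[
B(r,s,t)=\sum_{i=r+1}^{s}\ \sum_{j=s}^{t}w(i,j).
\]
This is the total weight of the intervals inside $(r,t]$ that contain $s$. It is the amount that an extra update in slot $s$ would have saved if the device idles through slot $t$. Alg.~\ref{alg} updates as soon as one of these savings exceeds a threshold $Z$, which is drawn once from the density
\begin{equation}\label{eq:density}
f(z)=\frac{e^{z/C_M}}{C_M(e^{\lambda/R}-1)},\qquad 0\le z\le\lambda C_m.
\end{equation}
We write $\pi_z$ for its output when $Z=z$.

\begin{algorithm}[t]
Draw $Z$ from Eq.~\eqref{eq:density} and set $r\leftarrow0$\;
\For{$t=1,2,\dots$}{
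\If{$B(r,s,t)>Z$ for some $s\in(r,t]$}{
Update in slot $t$ and set $r\leftarrow t$\;
}
}
\caption{Threshold algorithm with weights $w$ and parameter $\lambda\in(0,1]$}
\label{alg}
\end{algorithm}

\subsection{Analysis of Alg.~\ref{alg}}

\begin{lemma}\label{lemma:main}
For every $z\ge0$:
\begin{enumerate}
\item[(a)] for any schedule $S$, the intervals hit by $S$ and missed by $\pi_z$ have total weight at most $z|S|$;
\item[(b)] $|\pi_z|\le|S_z|$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) It suffices to show that the intervals that contain a given slot $s$ and are missed by $\pi_z$ weigh at most $z$. If $s\in\pi_z$, there are none. Otherwise, let $(r,t]$ be the maximal run of idle slots containing $s$. These intervals then weigh $B(r,s,t)$, which is at most $z$ because the algorithm idled in slot $t$.

(b) Consider an update in slot $t$, triggered by $B(r,s,t)>z$. If $S_z$ had no slot in $(r,t]$, adding $s$ to it would lower $W$ by more than $z$ at a price of $z$. This contradicts the optimality of $S_z$. So $S_z$ meets $(r,t]$, and these ranges are disjoint for different updates.
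\end{proof}

\begin{lemma}\label{lemma:average}
For every schedule $S$,
\[
\E\big[W(\pi_Z)+C_M|\pi_Z|\big]\le\gamma_\lambda\big(W(S)+\lambda C_m|S|\big).
\]
\end{lemma}

\begin{proof}
Lemma~\ref{lemma:main}(a), applied to $S_z$, gives $W(\pi_z)\le W(S_z)+z|S_z|=g(z)$. Lemma~\ref{lemma:main}(b) and Eq.~\eqref{eq:slope} give $|\pi_z|\le g'(z)$ away from the breakpoints. Since
\[
\big(g(z)+C_Mg'(z)\big)e^{z/C_M}=C_M\big(g(z)e^{z/C_M}\big)',
\]
we have
\begin{equation}\label{eq:integral}
\E\big[g(Z)+C_Mg'(Z)\big]=\frac{e^{\lambda/R}g(\lambda C_m)-g(0)}{e^{\lambda/R}-1}.
\end{equation}
Finally, $g(0)\ge0$ and $g(\lambda C_m)\le W(S)+\lambda C_m|S|$.
\end{proof}

\begin{theorem}\label{theorem:ratio}
With $w(i,j)=a(i)$ and $\lambda=1$, Alg.~\ref{alg} is $\gamma_1$-competitive.
\end{theorem}

\begin{proof}
Here $W=H$. For an optimal schedule $S$, Lemma~\ref{lemma:average} and Eq.~\eqref{eq:sandwich} give
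\[
\E[J(\I,\pi_Z)]\le\gamma_1\big(H(S)+C_m|S|\big)\le\gamma_1\OPT(\I).\qedhere
\]
\end{proof}

\begin{remark}\label{remark:compare}
Theorems~6 and~8 of \cite{ht} give the ratio
\[
\Big(1+\frac1{C_m}\Big)\Big(1+\frac1{(1+1/C_M)^{C_m}-1}\Big).
\]
It exceeds $\gamma_1$ because $(1+1/C_M)^{C_m}\le e^{1/R}$, and it tends to $\gamma_1$ as the costs grow. Their Theorem~6 is phrased for a fractional solution, and our bound has that form too. By the union bound, the probabilities of updating in each slot and of missing each interval are feasible for their LP. They are determined online, and their objective value is $\E[J(\I,\pi_Z)]$.
\end{remark}

\subsection{Lower bound}

Let $\I(\epsilon,T)$ be the instance with $A_0=\epsilon>0$, no increments, and update costs $(C_m,C_M,\dots,C_M)$. Never updating costs $\epsilon T$, and updating only in slot~1 costs $C_m$. The next lemma also serves in Section~\ref{section:ml}.

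\begin{lemma}\label{lemma:converse}
Let $\alpha,\beta>0$. Suppose that an online algorithm, given no advice or the advice $M=\{1\}$, has expected cost at most $\min\{\beta\epsilon T,\alpha C_m\}$ on every $\I(\epsilon,T)$. Then
\begin{equation}\label{eq:converse}
\int_0^{\alpha/R}e^{-y/\beta}\,dy\ge1.
\end{equation}
\end{lemma}

\begin{proof}
Let $p=\epsilon/C_M<1$, and draw $T$ with $\Pr[T\ge t]=(1-p)^{t-1}$. Let $k\in\{1,2,\dots,\infty\}$ be the slot in which the algorithm first updates if the operation never ends. This is independent of $T$, because the algorithm is online. For every $k\ge2$, the cost averaged over $T$ is at least
\[
\epsilon\sum_{t=1}^{k-1}(1-p)^{t-1}+C_M(1-p)^{k-1}=C_M.
\]
The hypothesis for $T=1$ gives $C_m\Pr[k=1]\le\beta\epsilon$, that is, $\Pr[k=1]\le\beta Rp$. Averaging the hypothesis over $T$ and dividing by $C_M$, we obtain
\[
1-\beta Rp\le\E\big[\min\{\beta pT,\ \alpha/R\}\big].
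\]
As $p\to0$, we have $\Pr[\beta pT>y]\to e^{-y/\beta}$ for each $y\ge0$. By bounded convergence, the right-hand side tends to the integral in Eq.~\eqref{eq:converse}.
\end{proof}

\begin{theorem}\label{theorem:converse}
No online algorithm is $\beta$-competitive with $\beta<\gamma_1$.
\end{theorem}

\begin{proof}
Such an algorithm satisfies the hypothesis of Lemma~\ref{lemma:converse} with $\alpha=\beta$. Eq.~\eqref{eq:converse} then reads $\beta(1-e^{-1/R})\ge1$, that is, $\beta\ge\gamma_1$.
\end{proof}

The proof of Lemma~\ref{lemma:converse} needs only $\epsilon/C_M\to0$. It therefore applies equally to the regime of \cite[Lemmas~9 and~15]{ht}, where ages are integers, $\epsilon=1$, and $C_m\to\infty$ with $R$ fixed.

\section{Online scheduling algorithm design with ML}\label{section:ml}

\subsection{Threshold algorithm with ML}

Fix $\lambda\in(0,1]$. The calculation in Eq.~\eqref{eq:integral}, with the function $z$ in place of $g(z)$, gives $\E[Z]+C_M=\lambda\gamma_\lambda C_m$. Hence
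\[
0<\E[Z]\le(\lambda\gamma_\lambda-1)C_m.
\]
We may therefore define the discount
\[
\mu=\frac{\lambda\gamma_\lambda-1}{\gamma_\lambda-1}\in(0,1].
\]
Since $(1-\mu)/\mu=(1-\lambda)\gamma_\lambda/(\lambda\gamma_\lambda-1)$, it satisfies
\begin{equation}\label{eq:mu}
\frac{1-\mu}{\mu}\,\E[Z]\le(1-\lambda)\gamma_\lambda C_m.
\end{equation}
We run Alg.~\ref{alg} with the weights
\begin{equation}\label{eq:weights}
w(i,j)=\begin{cases}a(i),&\text{if $M$ hits }[i,j],\\ \mu\,a(i),&\text{if $M$ misses }[i,j].\end{cases}
\end{equation}
These are known by slot $j$. For $\lambda=1$ we have $\mu=1$, and the advice is ignored.

\subsection{Analysis of Alg.~\ref{alg} with ML}

The discount applies to the intervals that $M$ misses, so every schedule $S$ satisfies
\begin{equation}\label{eq:split}
H(S)=W(S)+(1-\mu)H(S\cup M).
\end{equation}
Apply this to $\pi_Z$. Together with Eq.~\eqref{eq:sandwich} and Lemma~\ref{lemma:average}, it gives, for every $S$,
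\begin{align}
\E[J(\I,\pi_Z)]\le{}&\gamma_\lambda\big(W(S)+\lambda C_m|S|\big)\nonumber\\
&+(1-\mu)\,\E[H(\pi_Z\cup M)].\label{eq:master}
\end{align}
The two guarantees come from two choices of $S$.

\begin{theorem}\label{theorem:robust}
With the weights in Eq.~\eqref{eq:weights}, Alg.~\ref{alg} is $\gamma_\lambda$-robust.
\end{theorem}

\begin{proof}
Let $S$ be an optimal schedule. An interval $[i,j]$ missed by $\pi_Z\cup M$ has weight $\mu a(i)$. It is either missed by $S\cup M$, or hit by $S$ and missed by $\pi_Z$. By Lemma~\ref{lemma:main}(a),
\begin{equation}\label{eq:before}
H(\pi_Z\cup M)\le H(S\cup M)+Z|S|/\mu.
\end{equation}
Substituting this in Eq.~\eqref{eq:master} and using Eq.~\eqref{eq:mu}, we get
\[
\E[J(\I,\pi_Z)]\le\gamma_\lambda W(S)+(1-\mu)H(S\cup M)+\gamma_\lambda C_m|S|.
\]
By Eq.~\eqref{eq:split} and $\gamma_\lambda\ge1$, this is at most $\gamma_\lambda(H(S)+C_m|S|)\le\gamma_\lambda\OPT(\I)$.
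\end{proof}

\begin{theorem}\label{theorem:consistent}
With the weights in Eq.~\eqref{eq:weights}, Alg.~\ref{alg} is $\lambda\gamma_\lambda$-consistent.
\end{theorem}

\begin{proof}
Take $S=M$ in Eq.~\eqref{eq:master}. Since $W(M)=\mu H(M)$ and $H(\pi_Z\cup M)\le H(M)$,
\[
\E[J(\I,\pi_Z)]\le(\gamma_\lambda\mu+1-\mu)H(M)+\lambda\gamma_\lambda C_m|M|.
\]
The definition of $\mu$ gives $\gamma_\lambda\mu+1-\mu=\lambda\gamma_\lambda$. The right-hand side is thus at most $\lambda\gamma_\lambda J(\I,M)$.
\end{proof}

The finite-cost bounds in \cite[Theorems~13 and~14]{ht} are at least $\gamma_\lambda$ and $\lambda\gamma_\lambda$, respectively, because $(1+1/C_M)^{\lambda C_m}\le e^{\lambda/R}$. Neither of our two bounds can be improved without worsening the other.

\begin{theorem}\label{theorem:converse-ml}
Let an online algorithm be $\alpha$-consistent and $\beta$-robust. If $\alpha\le\lambda\gamma_\lambda$, then $\beta\ge\gamma_\lambda$. If $\beta\le\gamma_\lambda$, then $\alpha\ge\lambda\gamma_\lambda$.
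\end{theorem}

\begin{proof}
With the advice $M=\{1\}$, the algorithm satisfies the hypothesis of Lemma~\ref{lemma:converse}. The integral in Eq.~\eqref{eq:converse} is strictly increasing in both $\alpha$ and $\beta$. At $(\alpha,\beta)=(\lambda\gamma_\lambda,\gamma_\lambda)$ it equals $\gamma_\lambda(1-e^{-\lambda/R})=1$.
\end{proof}

\section{Intermittent update opportunities}\label{section:off}

Now each slot is ON or OFF, and the device learns which at the start of the slot. All schedules, including $M$ and those in the definition of $g$, consist of ON slots. We modify Alg.~\ref{alg} by requiring both $t$ and $s$ in its test to be ON. The weights are those of Eq.~\eqref{eq:weights}, so the case without advice is $\lambda=\mu=1$.

Let $L$ be the length of the longest run of OFF slots, and let $\Delta A_M>0$ bound the increments $\Delta A(t)$. The algorithm needs to know neither. Put
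\[
K=\max\Big\{A_0,\sqrt{\lambda C_m\Delta A_M/\mu}\Big\},\quad
\delta=L(2K+L\Delta A_M).
\]

\begin{lemma}\label{lemma:off}
For the modified algorithm and $z\le\lambda C_m$, Lemma~\ref{lemma:main}(a) holds with $(z+\delta)|S|$ in place of $z|S|$, and Lemma~\ref{lemma:main}(b) holds unchanged.
\end{lemma}

\begin{proof}
The proof of (b) still applies, because the added slot $s$ is ON.

For (a), fix an ON slot $s\notin\pi_z$. Let $(r,t]$ be the maximal run of idle slots containing $s$, and let $u\ge s$ be its last ON slot. Below, $A(\cdot)$ is the age under $\pi_z$. Among the missed intervals containing $s$, those that end by slot $u$ weigh $B(r,s,u)\le z$. The others start in $(r,s]$ and end in one of the at most $L$ slots of $(u,t]$, so they weigh at most $L\,A(u)$. It remains to show that $A(u)\le2K+L\Delta A_M$.

Let $k=\lceil K/\Delta A_M\rceil$. Let $q$ be the last ON slot in $(r,u-k+1]$, or $q=r$ if there is none. Then $u-q\le k-1+L$, and so
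\[
A(u)\le A(q)+K+L\Delta A_M.
\]
If $q=r$, then $A(q)\le A_0\le K$. Otherwise $u-q+1\ge k$, so $\mu kA(q)\le B(r,q,u)\le z$. This gives $A(q)\le\lambda C_m\Delta A_M/(\mu K)\le K$.
\end{proof}

\begin{theorem}\label{theorem:off}
The modified algorithm has consistency and robustness at most
\[
\Big(1+\frac{\delta}{C_M}\Big)\lambda\gamma_\lambda
\quad\text{and}\quad
\Big(1+\frac{\delta}{C_M}\Big)\gamma_\lambda+\frac{(1-\mu)\delta}{\mu C_m},
\]
respectively. Without advice, it is $(1+\delta/C_M)\gamma_1$-competitive.
\end{theorem}

\begin{proof}
By Lemma~\ref{lemma:off} and Eq.~\eqref{eq:slope}, $W(\pi_z)\le g(z)+\delta g'(z)$ and $|\pi_z|\le g'(z)$ away from the breakpoints. Since $g\ge0$,
\[
W(\pi_z)+C_M|\pi_z|\le\Big(1+\frac{\delta}{C_M}\Big)\big(g(z)+C_Mg'(z)\big).
\]
Thus Lemma~\ref{lemma:average} and Eq.~\eqref{eq:master} hold with their right-hand sides multiplied by $1+\delta/C_M$, where the factor is needed only on the first term of Eq.~\eqref{eq:master}. The only other change in the proofs of Theorems~\ref{theorem:robust} and~\ref{theorem:consistent} is that $Z+\delta$ replaces $Z$ in Eq.~\eqref{eq:before}. This adds $(1-\mu)\delta|S|/\mu$ to the robustness estimate, and $|S|\le\OPT(\I)/C_m$.
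\end{proof}

For fixed $R$, $\lambda$, $A_0$, $\Delta A_M$, and $L$, we have $\delta=O(\sqrt{C_m})$. The three ratios therefore tend to $\lambda\gamma_\lambda$, $\gamma_\lambda$, and $\gamma_1$ as $C_m\to\infty$. These limits are optimal, because the adversary may leave every slot ON.

To compare with the finite-cost bound of \cite[Theorem~17]{ht}, let $\lambda=1$ and $A_0\le\sqrt{C_m\Delta A_M}$, so that $K=\sqrt{C_m\Delta A_M}$. Their outage parameter $T_{\mathrm{OFF}}$ is at least $L$. By Bernoulli's inequality,
\[
1+\frac{\delta}{C_M}\le\Big(1+\frac{LK}{C_m}\Big)^2\le\Big(1+\frac1{C_m}\Big)^{2\lceil K\rceil T_{\mathrm{OFF}}}.
\]
Their bound is the last expression times the ratio in Remark~\ref{remark:compare}, plus a nonnegative term. Ours is therefore no larger.

\begin{remark}
Two statements about outages in \cite{ht} need qualification.

First, their Theorem~17 tacitly requires a bound on $A_0$. Take $A_0=C_m/\sqrt{L+1}$, no increments, constant cost $C_m$, and slot~1 ON. If an algorithm updates in slot~1 with probability at least $1/2$, stop there. Otherwise append $L$ OFF slots. In both cases its ratio is at least $\sqrt{L+1}/2$, however large $C_m$ is.

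Second, unbounded increments alone do not rule out a finite ratio, contrary to one case of their Lemma~18. The calculation given there omits the age cost of the offline optimum in the OFF slot. Indeed, without advice, the proof of Lemma~\ref{lemma:off} may use $A(u)=B(r,u,u)\le C_m$. Then $\delta=LC_m$ suffices, and the ratio is at most $(1+L/R)\gamma_1$ for arbitrary increments and initial age.
\end{remark}

\section{Conclusion}

The optimal competitive ratio and the optimal consistency-robustness trade-off of \cite{ht} follow from one comparison: a threshold rule is bounded by the value and the slope of the offline optimum at a price equal to its threshold. Without outages, this gives the exact ratios at every cost scale. With outages, it gives them up to a factor $1+O(C_m^{-1/2})$. We have not determined the exact ratio for finite costs in the presence of outages.

\end{document}
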